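# How Much Worse Can Ensembles Get?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding models to an ensemble can increase its classification error, even when the models are independent and identically distributed. We ask how large and how frequent these increases can be, with no assumption on the distribution of the models. With two classes, one more model costs less than $1/e$ in accuracy, and this constant is optimal. With $C$ classes, it multiplies an error $R$ by at most $1+\log((C-1)/R)$. The increases up to size $N$ add up to at most $\sqrt{2N\log C}$, and for two classes a jury of fair coins is asymptotically the worst ensemble of all. Between sizes $K$ and $2K$, the largest possible number of setbacks of size $\varepsilon$ is of exact order $\min(K,\varepsilon^{-2}\log C)$. The last two results rest on a crossing lemma for random walks, which also improves the dependence on the dimension $D$ in Zaitsev's inequality for successive convolutions from $D$ to $\sqrt{\log(D+1)}$.

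## 1 Introduction

Random forests, deep ensembles and Monte Carlo dropout all average independent copies of a random predictor. For a convex loss, the expected loss of this average never increases with the number of copies (Marshall and Proschan, 1965). The classification error is less well behaved: Condorcet (1785) already knew that a jury may suffer from the arrival of one more juror.

Mattei and Garreau (2025) studied the direction in which this error moves. Under regularity conditions, it eventually decreases if the infinite ensemble is right, and eventually increases if the infinite ensemble ranks the true class last. Their theorem does not constrain the curve before this regime begins, or when the conditions fail. We therefore ask a complementary question: **by how much, and how often, can the classification error of a growing ensemble go up?**

### 1.1 A motivating example: the 101st model

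Consider a binary problem. Each model gives the true class the probability $0.495$, except that, with probability $1\%$, it spots a decisive feature and gives it $0.9975$. The mean prediction exceeds $1/2$, so the infinite ensemble is right.

Among 100 models, one confident model is enough to win. Among 101, two are needed. The error thus jumps from $0.99^{100}\approx37\%$ to $2\times0.99^{100}\approx73\%$, although no tie is involved. We will see that this is essentially the largest possible jump with two classes, and that jumps of this size occur only boundedly often while the ensemble doubles.

### 1.2 Summary and organisation

The setting is described in Section 2. We then measure deterioration in three ways.

- **In one step** (Section 3). We find the exact worst case for two classes, and the worst case within a factor $1-1/e$ for any number of classes (Theorem 1). With unboundedly many classes, the exact answer is given by a Turán problem (Proposition 2).
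- **In total** (Section 4). The worst total deterioration up to size $N$ has order $\min(N,\sqrt{N\log C})$. For two classes it is asymptotic to $\sqrt{N/(2\pi)}$ (Theorem 4).
- **In number of setbacks** (Section 5). We determine, up to absolute constants, how many times the error can rise by $\varepsilon$ between sizes $K$ and $2K$, however slowly each rise occurs (Theorem 6).

Section 6 extends the upper bounds to test sets and to other nonconvex losses.

### 1.3 Related works: juries, random walks and halfspaces

Lam and Suen (1997) analysed the parity effect in majority voting, and Probst and Boulesteix (2018) documented non-monotonic error curves for random forests. For binary majority votes of odd size, Liu (2026) shows that the population accuracy can reverse direction infinitely often, yet has finite total variation. Once real-valued scores are averaged, Theorem 4 shows that no bound independent of $N$ survives. Bax (2021) and Theisen et al. (2023) compare a vote with a single voter. Barczy and Páles (2026) extend the convex theory to quasi-arithmetic means. We know of no earlier distribution-free answer to our question.

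**Random walks.** Erdős and Hunt (1953) bounded the expected number of sign changes of a walk with symmetric continuous steps by $O(\sqrt N)$. Siegmund-Schultze and von Weizsäcker (2007) showed that any walk changes sign at time $K$ with probability $O(K^{-1/2})$, with a constant that depends on the law. Examples like the one above show that this dependence is unavoidable at a given time. We show that it disappears after summing over times. When all $D$ coordinates of the steps have median zero, Zaitsev bounded the Kolmogorov distance between consecutive sums by $cDK^{-1/2}$. See Götze and Zaitsev (2018, Eq. 15), who report $c\le5.85$ for $D=1$. Corollary 5 improves the dependence on $D$ and gives the optimal bound for $D=1$.

**Intersections of halfspaces.** Our main technical debt is to Kane (2014), who proved that an intersection of $D$ halfspaces on the uniform cube $\{\pm1\}^n$ has average sensitivity $O(\sqrt{n\log D})$. We borrow his decomposition according to the first violated constraint. For lower bounds we borrow his use of many constraints, each rarely violated. Grouping variables into blocks appears in Peres (2004), and O'Donnell et al. (2019) used Kane's method to prove anti-concentration for polytopes. The new difficulty here is drift: our steps are neither symmetric nor integrable, and different classes may drift in opposite directions.

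## 2 Background and notations

Fix a data point, $C\ge2$ classes, and $D=C-1$. Each model outputs a score for every class, and the ensemble averages these scores. The *margin* $X_k^c$ is the score that model $k$ gives to the true class minus the score it gives to the $c$th wrong class. **The vectors $X_1,X_2,\ldots\in\mathbb R^D$ are i.i.d., with an arbitrary law.**

For vectors, $x>t$ means that $x^c>t^c$ for every $c$, and $x\not>t$ is the negation of this statement. Let $S_K=X_1+\dots+X_K$. Counting ties as errors, like Mattei and Garreau, the expected classification error is
$$R_K=\mathbb P(E_K),\qquad E_K=\{S_K\not>0\}.$$
Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants.

**Do the worst cases rely on ties, or on bad models?** They do not. All our examples have finite support, and can be modified so that $R_1,\dots,R_N$ change arbitrarily little. First, with a small probability $\eta$, replace all margins by $\eta^{-2}$. This makes the infinite ensemble right. Second, subtract from each margin a tiny positive uniform variable. This removes ties and gives the margins a density. Finally, bounded margins can be rescaled so that they come from probability vectors. For two classes, the resulting ensembles satisfy Assumption 1 of Mattei and Garreau, and so they eventually improve at every step.

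## 3 How much can one more model hurt?

### 3.1 A sharp one-step inequality

For $x\in[0,1]$, let
$$\phi_K(x)=x\bigl(1+K(1-x^{1/K})\bigr)=(K+1)\int_0^x(1-u^{1/K})\,\mathrm du .$$
This function is increasing and concave, and $\phi_K(x)\le x(1+\log(1/x))$.

**Theorem 1 (the cost of one model).** *For all $K\ge1$,*
$$R_{K+1}\le D\,\phi_K(R_K/D)\le R_K\bigl(1+\log(D/R_K)\bigr).\tag{1}$$
*Conversely, for every $r\in[0,1]$ there is an ensemble with $R_K=r$ and $R_{K+1}\ge1-(1-\phi_K(r/D))^D$. In particular, for two classes,*
$$\max\,(R_{K+1}-R_K)=\Bigl(\frac K{K+1}\Bigr)^{K+1}<\frac1e .$$

If $b$ denotes the first bound in (1), the worst case thus lies between $1-e^{-b}$ and $\min(1,b)$.

**Proof.** Using independent randomisation at atoms, attach to each $X_k^c$ a uniform variable $U_k^c\in[0,1]$ of which it is the quantile transform. The vectors $U_k$ are i.i.d. Let $M_c=\max_{k\le K}U_k^c$.

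On $E_{K+1}$, let $c^*$ be the first class with $S^c_{K+1}\le0$, and let $J\le K+1$ be the index that maximises $U^{c^*}_k$. Permuting the models does not change $c^*$, so
$$R_{K+1}=(K+1)\,\mathbb P(E_{K+1},\,J=K+1).$$

Call a class $c$ *firm* if $S_K^c+\max_{k\le K}X_k^c\le0$. This depends on the first $K$ models only. It implies $S_K^c\le0$, since the maximum is at least $S^c_K/K$. Let $c_0$ be the first firm class, when there is one, and let $r_c=\mathbb P(c_0=c)$. Then $\sum_cr_c\le R_K$.

Suppose that $E_{K+1}$ holds and $J=K+1$. Then $c^*$ is firm, so $c_0\le c^*$. We claim that $U^{c_0}_{K+1}>M_{c_0}$. If $c_0=c^*$, this is the definition of $J$. If $c_0<c^*$, then $S^{c_0}_{K+1}>0$, and firmness forces $X^{c_0}_{K+1}>\max_{k\le K}X^{c_0}_k$, which gives the claim. Conditioning on the first $K$ models,
$$R_{K+1}\le(K+1)\sum_c\mathbb E\bigl[\mathbf 1(c_0=c)(1-M_c)\bigr].$$
Since $M_c^K$ is uniform, the integral of $1-M_c$ over an event of probability $r_c$ is at most $\int_0^{r_c}(1-u^{1/K})\,\mathrm du$. Hence $R_{K+1}\le\sum_c\phi_K(r_c)\le D\phi_K(R_K/D)$.

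For the converse, take independent coordinates, equal to $-1$ with probability $q$ and to $K-\frac12$ otherwise. Then $S^c_K\le0$ exactly when no term is positive, which has probability $x=q^K$. Likewise $S^c_{K+1}\le0$ exactly when at most one term is positive, which has probability $\phi_K(x)$. Choose $q$ so that $1-(1-x)^D=r$. Then $x\ge r/D$, and $R_{K+1}=1-(1-\phi_K(x))^D$ is as large as claimed. Finally, $\phi_K(x)-x$ is maximal at $x=(K/(K+1))^K$. ∎

Consequently, a single model can take the accuracy from $1-o(1)$ to $o(1)$ if, and only if, both $K$ and $C$ tend to infinity.

Unlike in the convex theory, exchangeability would not be enough. Put the $K+1$ margins $-1,\dots,-1,K-\frac12$ in random order: then $R_K=1/(K+1)$ and $R_{K+1}=1$.

### 3.2 With many classes, the exact answer is a Turán problem

In a $K$-uniform hypergraph, call a set of $K+1$ vertices a *clique* if all its $K$-subsets are edges. The use of Turán-type theorems for sums of random vectors goes back to Katona (1969). Here the two problems turn out to be equivalent.

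**Proposition 2 (unboundedly many classes).** *Fix $K\ge1$ and $a,b\in[0,1]$. The following are equivalent.*

1. *Some sequence of ensembles, with any numbers of classes, has $1-R_K\to a$ and $\limsup\,(1-R_{K+1})\le b$.*
2. *Some sequence of $K$-uniform hypergraphs, with orders tending to infinity, has edge density tending to $a$ and upper limiting clique density at most $b$.*

**Proof.** Given an ensemble, draw $n$ models, and let the edges be the $K$-subsets that classify correctly. A sum of $K+1$ vectors is $1/K$ times the sum of its leave-one-out sums, so every clique classifies correctly. By the law of large numbers for U-statistics, the edge density tends to $1-R_K$, and the clique density is asymptotically at most $1-R_{K+1}$.

Conversely, given a hypergraph on $n$ vertices, let each model be a uniform vertex. For each non-edge $T$ and each vertex $v\notin T$, create a wrong class whose margin is $-1$ on $T$, $K$ at $v$, and $K+1$ elsewhere. Add one class with constant margin $1$. A set of $K$ distinct vertices is then wrong exactly when it is a non-edge. A set of $K+1$ distinct vertices is wrong exactly when it contains a non-edge. Repeated vertices have probability $O(K^2/n)$. ∎

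Thus, up to taking limits, the least accuracy of three models, given the accuracy of two, is the minimal triangle density found by Razborov (2008). Asking how accurate three models can be when four are almost always wrong is Turán's tetrahedron problem.

## 4 How much damage can accumulate?

### 4.1 A crossing lemma

The next lemma concerns general random walks.

**Lemma 3 (crossing lemma).** *Let $(\xi_1,s_1),\dots,(\xi_n,s_n)$ be i.i.d. in $\mathbb R^D\times\{0,1\}^D$, with $s_i^c=1$ when $\xi_i^c<0$ and $s_i^c=0$ when $\xi^c_i>0$. Let $W$ be an independent random vector. Set*
$$U=W+\xi_1+\dots+\xi_{n-1},\qquad V=U+\xi_n,$$
$$u=\mathbb P(U>0,\,V\not>0),\qquad d=\mathbb P(U\not>0,\,V>0).$$
*Let $\theta_c=\mathbb E s_1^c$, $\bar s=\frac1n\sum_is_i$ and $\delta=\mathbb E\max_c(\bar s^c-\theta_c)_+$. Define $\Phi(x)=\theta_c$ if $c$ is the first nonpositive coordinate of $x$, and $\Phi(x)=0$ if $x>0$. Then $\delta\le\sqrt{\log(D+1)/(2n)}$, and*

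1. $u\le\delta+\mathbb E\Phi(V)-\mathbb E\Phi(U)$;
2. $u\,\min_c(1-\theta_c)\le\delta$ *and* $d\,\min_c\theta_c\le\delta$.

**Proof.** By Hoeffding's lemma, $0$ and the $D$ variables $\bar s^c-\theta_c$ are sub-Gaussian with variance proxy $1/(4n)$. The usual maximal inequality gives the bound on $\delta$.

*Part 1.* Let $i$ and $j$ be the first nonpositive coordinates of $U$ and $V$, equal to $\infty$ if there is none. Set $s_k^\infty=\theta_\infty=0$. We claim that
$$\mathbf 1(U>0,\,V\not>0)\le s_n^j-s_n^i .$$
If $i=j$, both sides vanish. If $j<i$, coordinate $j$ has decreased, so $s_n^j=1$. The right-hand side is then nonnegative, and equals $1$ when $i=\infty$. If $i<j$, coordinate $i$ has increased, so $s_n^i=0$, while the left-hand side vanishes.

Now $i$ is independent of $s_n$, so $\mathbb Es_n^i=\mathbb E\theta_i=\mathbb E\Phi(U)$. The index $j$ is symmetric in the $n$ summands, so $\mathbb Es_n^j=\mathbb E\bar s^j\le\delta+\mathbb E\Phi(V)$.

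*Part 2.* Write $u_A$ and $d_A$ for the crossing probabilities when only the coordinates in $A$ are kept. Discarding coordinates does not increase $\delta$. Keep a set $A$ that maximises $u_A$, and list it by decreasing $\theta_c$. For $t\ge0$, we then have $\Phi(x)>t$ exactly when $x$ has a nonpositive coordinate in $A_t=\{c\in A:\theta_c>t\}$. Therefore
$$\mathbb E\Phi(V)-\mathbb E\Phi(U)=\int_0^{\max_c\theta_c}(u_{A_t}-d_{A_t})\,\mathrm dt\le u_A\max_c\theta_c .$$
Part 1 gives $u_A(1-\max_c\theta_c)\le\delta$, and $u\le u_A$.

For the other inequality, note that $u-d=\mathbb P(V\not>0)-\mathbb P(U\not>0)$. Part 1 can thus be written $d\le\delta+\mathbb E\Psi(U)-\mathbb E\Psi(V)$, where $\Psi$ is defined like $\Phi$ with $1-\theta_c$ in place of $\theta_c$. Repeat the argument with a set that maximises $d_A$, listed by decreasing $1-\theta_c$. ∎

### 4.2 Condorcet's jury is the worst binary ensemble

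The *total deterioration* up to size $N$ is $T_N=\sum_{K=1}^{N-1}(R_{K+1}-R_K)_+$.

**Theorem 4 (total deterioration).** *For all $N\ge2$,*
$$T_N\le\sqrt{2N\log C}.\tag{2}$$
*The supremum of $T_N$ over ensembles with $C$ classes is $\asymp\min(N,\sqrt{N\log C})$. For $C=2$ it is asymptotic to $\sqrt{N/(2\pi)}$, as is the value of $T_N$ for uniform margins on $\{-1,1\}$.*

**Proof.** Apply Part 1 of Lemma 3 with $W=0$, $\xi_k=X_k$, $s_k^c=\mathbf 1(X_k^c<0)$ and $n=K+1$. Write $\delta_n$ for the corresponding $\delta$. The function $\Phi$ takes values in $[0,1]$ and does not depend on $K$, so the bounds telescope:
$$T_N\le\sum_{K=1}^{N-1}\mathbb P(E_{K+1}\setminus E_K)\le1+\sum_{n=2}^N\delta_n\le1+\sqrt{2\log C}\,(\sqrt N-1).$$
This gives (2), since $2\log C>1$. Clearly $T_N\le N$. The matching lower bound is Proposition 8 below, with $m=K=\lfloor N/2\rfloor$.

Now let $C=2$. Along any sequence of Bernoulli parameters converging to some $\theta\in[0,1]$, the central limit theorem and the boundedness of the variances give $\sqrt n\,\delta_n\to\sqrt{\theta(1-\theta)/(2\pi)}$. By compactness, $\delta_n\le(1+o(1))/\sqrt{8\pi n}$ uniformly over ensembles. Summing yields $T_N\le(1+o(1))\sqrt{N/(2\pi)}$. For uniform signs, $R_{2k}-R_{2k-1}=\frac12\mathbb P(S_{2k}=0)\sim1/(2\sqrt{\pi k})$, and summing over $k\le N/2$ gives the same asymptotic value. ∎

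### 4.3 A by-product: successive convolutions

Large jumps require that most individual models prefer some fixed wrong class to the true one.

**Corollary 5 (median conditions).** *If $\mathbb P(X_1^c<0)\le\frac12$ for all $c$, then $R_{K+1}-R_K\le\sqrt{2\log C/(K+1)}$. If zero is a median of every $X_1^c$, then*
$$\sup_{t\in\mathbb R^D}\bigl|\mathbb P(S_{K+1}>t)-\mathbb P(S_K>t)\bigr|\le\sqrt{\frac{2\log(D+1)}{K+1}} .$$
*For $D=1$, the right-hand side can be replaced by $2^{-K-1}\binom K{\lfloor K/2\rfloor}$, which is optimal for every $K$.*

**Proof.** The first claim is Part 2 of Lemma 3. For the second, take $W=-t$, and randomise $s_k^c$ on $\{X_k^c=0\}$ so that every $\theta_c$ equals $\frac12$. Part 1 becomes $u\le\delta+\frac12(u-d)$, whence $|u-d|\le u+d\le2\delta$. For $D=1$, the formula for the binomial mean absolute deviation gives $2\delta=\mathbb E|\bar s-\frac12|=2^{-K-1}\binom K{\lfloor K/2\rfloor}$. Uniform signs attain this value at $t=0$. ∎

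Applying this to $-X_k$ gives the same bounds for distribution functions, which is the form of Zaitsev's inequality.

## 5 How often can an ensemble get worse?

Call an interval of sizes $[a,b]$ an *$\varepsilon$-setback* if $R_b\ge R_a+\varepsilon$. Setbacks are *disjoint* if they share at most an endpoint. Theorem 4 leaves room for about $\varepsilon^{-1}\sqrt{K\log C}$ of them between $K$ and $2K$. In fact their number stays bounded as $K$ grows.

**Theorem 6 (number of setbacks).** *There is an absolute constant $\varepsilon_0>0$ with the following property. For all $K\ge1$, $C\ge2$ and $0<\varepsilon\le\varepsilon_0$, the largest number of disjoint $\varepsilon$-setbacks in $[K,2K]$, over all ensembles with $C$ classes, is*
$$\asymp\ \min\Bigl(K,\ \frac{\log C}{\varepsilon^2}\Bigr).$$

The upper bound comes from the following result, proved in Appendix A. The telescoping argument of Theorem 4 does not apply to it, because steps of different lengths have different functions $\Phi$.

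**Proposition 7 (changes along arbitrary sizes).** *For any $K\le K_0<\dots<K_m\le2K$,*
$$\sum_{i=1}^m|R_{K_i}-R_{K_{i-1}}|\le\sum_{i=1}^m\mathbb P(E_{K_i}\,\triangle\,E_{K_{i-1}})\le660\sqrt{m\log C}.\tag{3}$$

The lower bound comes from a construction given in Appendix B.

**Proposition 8 (erratic ensembles).** *There is an absolute constant $\kappa>0$ with the following property. For all $1\le m\le K$ and $C\ge2$, some ensemble with $C$ classes satisfies*
$$R_{k+1}-R_k\ge\kappa\min\bigl(1,\sqrt{(\log C)/m}\bigr)$$
*for at least $\kappa m$ integers $k\in[K,2K)$.*

**Proof of Theorem 6.** If there are $s$ disjoint setbacks, then $s\le K$. Applying (3) to their endpoints gives $s\varepsilon\le660\sqrt{2s\log C}$, which is the upper bound. For the lower bound, let $\varepsilon_0=\kappa\sqrt{\log2}$ and apply Proposition 8 with $m=\min(K,\lfloor\kappa^2\varepsilon^{-2}\log C\rfloor)\ge1$. ∎

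## 6 What about test sets and other losses?

**Corollary 9 (transfer).** *The bounds (1), (2) and (3) on the sequence $(R_K)$, and hence the upper bound of Theorem 6, also hold:*

1. *for the error averaged over any distribution of test points;*
2. *for conditionally i.i.d. ensembles;*
3. *with $C=3$, for the expected loss of an average of i.i.d. real predictions, under any quasiconvex loss $L$ with values in $[0,1]$.*

**Proof.** Since $\phi_K$ is concave, the curves satisfying the three bounds form a convex set that is closed under pointwise limits and mixtures. This gives the first two claims.

For the third, write $L=\int_0^1\mathbf 1(L>t)\,\mathrm dt$. Each set $\{L>t\}$ is a union of at most two half-lines, intersected with the domain of $L$. Membership of the average in a closed half-line is an event of the form $\{S_K^c\le0\}$, and open half-lines are limits of closed ones. ∎

After rescaling, the third case covers the sigmoid, Savage, tangent, spherical, Welsch and Geman–McClure losses discussed by Mattei and Garreau.

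## 7 Conclusion

The classification error of an i.i.d. ensemble need not be monotonic, but independence alone limits the size, the sum and the number of its increases. In each case the number of classes enters only through its logarithm.

### 7.1 Practical guidelines

Observing that the accuracy is stable at one size says little about the next size, as the 101st model shows. If, at each test point, no wrong class is preferred to the true one by a majority of the models, then Corollary 5 limits each increase to $\sqrt{2\log C/(K+1)}$.

### 7.2 Future work

We have not tried to optimise the constant in (3). Summing Theorem 6 over doublings gives $O(\varepsilon^{-2}\log C\log N)$ setbacks up to size $N$, and we do not know the exact order of this global count. We also do not know whether $\sum_i(R_{K_i}-R_{K_{i-1}})^2\lesssim\log C$ in the setting of Proposition 7.

## Appendix A. Proof of the bound along arbitrary sizes (Proposition 7)

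The idea is that each margin has a single direction of drift over all short intervals. Crossings against the drift are rare, and crossings with the drift alternate with them.

Note that $m\le K$. Let $B=\lceil K/m\rceil\le2K/m$ and $\delta_0=\sqrt{(\log C)/m}$. Insert into the sequence all sizes $K+jB$ that lie between $K_0$ and $K_m$. This can only increase the middle sum in (3). We now have at most $2m$ steps, each of length at most $B$.

Fix $a\ge K$, $1\le j\le B$ and $t,q\in\mathbb R^D$. Let $n=\lfloor K/B\rfloor+1\ge m/2$. The first $a$ models contain $n-1$ disjoint blocks of length $j$, and the next $j$ models form one more. Apply Lemma 3 with the $\xi_i$ equal to these block sums minus $q$, so that $U=S_a-t$ and $V=S_{a+j}-t-q$. Here $\delta\le\delta_0$. Choosing $s_i^c=\mathbf 1(\xi_i^c<0)$ in the first case and $s_i^c=\mathbf 1(\xi_i^c\le0)$ in the second, Part 2 gives
$$\mathbb P(S_a>t,\ S_{a+j}\not>t+q)\le\delta_0/\eta\quad\text{if }\ \mathbb P(S_j^c\ge q^c)\ge\eta\ \text{ for all }c,\tag{4}$$
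$$\mathbb P(S_a\not>t,\ S_{a+j}>t+q)\le\delta_0/\eta\quad\text{if }\ \mathbb P(S_j^c\le q^c)\ge\eta\ \text{ for all }c.\tag{5}$$
These bounds, and (6) below, also hold for any subset of the coordinates.

**Step 1: anti-concentration.** Let $q_-^c\le q_+^c$ be quantiles of $S_B^c$ of levels $1/8$ and $7/8$, and let $\ell=q_+-q_-$. Suppose that $S_a>t$ and $S_a\not>t+\ell$. Either $S_{a+B}\not>t+q_+$, or $S_{a+B}>(t+\ell)+q_-$. These two cases are covered by (4) and (5) with $\eta=1/8$. Hence
$$\mathbb P(S_a>t,\ S_a\not>t+\ell)\le16\,\delta_0\qquad\text{for all }t.\tag{6}$$

**Step 2: the drift.** Fix a coordinate and omit it from the notation. The sum $S_B$ lies in an interval of length $\ell$ with probability at least $3/4$. Conditioning on its last $B-j$ terms gives numbers $x_j$ such that
$$\mathbb P(|S_j-x_j|\le\ell/2)\ge3/4,\qquad1\le j\le B.$$
Three events of probability at least $3/4$ must intersect. Applying this to $S_i$, $S_{i+j}-S_i$ and $S_{i+j}$ shows that $|x_{i+j}-x_i-x_j|\le\omega:=3\ell/2$ whenever $i+j\le B$.

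We now use the classical doubling argument for approximately additive functions. Let $v=x_B/B$ and $y_j=x_j-jv$. The $y_j$ satisfy the same inequality, and $y_B=0$. Suppose that $Y=\max_j|y_j|$ is positive and attained at $j$. Then $j<B$, and $i=\min(j,B-j)$ satisfies $2i\le B$ and $|y_i|\ge Y-\omega$. Thus $2(Y-\omega)\le|y_{2i}|+\omega\le Y+\omega$, so that $Y\le3\omega=9\ell/2$. Restoring coordinates, we have shown that
$$\mathbb P\bigl(|S_j^c-jv^c|\le5\ell^c\bigr)\ge3/4\qquad\text{for all }c\text{ and all }1\le j\le B.\tag{7}$$

**Step 3: counting the changes.** Split the coordinates into two groups, according to whether $v^c\ge0$ or $v^c<0$. The error event is the union of the error events of the two groups, so it changes only when one of them does. We treat each group separately, and consider a step from $a$ to $a+j$.

In the first group, (7) gives $\mathbb P(S_j^c\ge-5\ell^c)\ge3/4$. Using (6) five times and (4) once,
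$$\mathbb P(S_a>0,\,S_{a+j}\not>0)\le\mathbb P(S_a>0,\,S_a\not>5\ell)+\mathbb P(S_a>5\ell,\,S_{a+j}\not>0)\le82\,\delta_0 .$$
In the second group, (7) gives $\mathbb P(S_j^c\le5\ell^c)\ge3/4$. Using (6) five times and (5) once,
$$\mathbb P(S_a\not>0,\,S_{a+j}>0)\le\mathbb P(S_a>-5\ell,\,S_a\not>0)+\mathbb P(S_a\not>-5\ell,\,S_{a+j}>0)\le82\,\delta_0 .$$

Along any trajectory, changes in the two directions alternate. Each group therefore has at most $1+2\cdot2m\cdot82\,\delta_0$ changes in expectation. The total is at most $2+656\sqrt{m\log C}\le660\sqrt{m\log C}$. ∎

## Appendix B. Construction of erratic ensembles (Proposition 8)

Classes with constant margin $1$ do not affect the error, so it suffices to use at most $C$ classes. When $m$ is bounded by an absolute constant, the binary example of Theorem 1 suffices, since it has $R_{K+1}-R_K\ge1/4$. We therefore assume that $m$ is large.

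### B.1 Binomial estimates

Let $p=m/(4K)\le1/4$, and let $N_k$ be binomial with parameters $k$ and $p$. For every integer $t$,
$$\mathbb P(N_{k+1}\le t+1)-\mathbb P(N_k\le t)=(1-p)\,\mathbb P(N_k=t+1).\tag{8}$$
For real $k\in[K/2,3K]$ and $t\in[kp/2,2kp]$, define
$$I(k,t)=t\log\frac t{kp}+(k-t)\log\frac{k-t}{k(1-p)} .$$
This function is jointly convex, being the perspective of a relative entropy. Both $I$ and $\partial_tI$ vanish at $t=kp$, and $\partial_t^2I=1/t+1/(k-t)\asymp1/m$. Hence
$$I(k,t)\asymp\frac{(kp-t)^2}m,\qquad|\partial_tI(k,t)|\lesssim\frac{|kp-t|}m,\qquad\mathbb P(N_k=t)\asymp\frac{e^{-I(k,t)}}{\sqrt m}.\tag{9}$$
The last estimate, for integers $k$ and $t$, is Stirling's formula.

### B.2 Few classes

Take the single margin $Y-p$, where $Y$ is Bernoulli with parameter $p$. Then $R_k=\mathbb P(N_k\le\lfloor kp\rfloor)$. The threshold $\lfloor kp\rfloor$ increases at least $m/4-1$ times between $K$ and $2K$. By (8) and (9), the error rises each time by an amount $\asymp m^{-1/2}$. This proves the proposition when $C$ is bounded by an absolute constant.

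### B.3 Many classes

We now use many independent counts, each of which rarely falls below a threshold. To keep the overall error away from $0$ and $1$, this threshold must be a curved function of $k$, whereas a margin only produces a threshold proportional to $k$. We get around this by forcing a correct ensemble to contain exactly one special model, which supplies the intercepts.

Let $\Lambda=\lfloor\min(\gamma m,\frac13\log C)\rfloor$, where $\gamma\in(0,1)$ is a small absolute constant. By the previous cases, we may assume that $\Lambda$ exceeds a large absolute constant. The implicit constants in (9) and (10) depend on neither of these two choices.

**The threshold.** For small $\gamma$ and real $k\in[K/2,3K]$, the equation $I(k,\tau)=\Lambda$ has a unique solution $\tau(k)\in(3kp/4,kp)$. By (9), $g(k):=kp-\tau(k)\asymp\sqrt{m\Lambda}$. The set $\{I\le\Lambda\}$ is convex, so $\tau$ is convex and $g$ is concave.

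Since $g$ is positive, concave and $O(\sqrt{m\Lambda})$ on $[K/2,3K]$, its slopes on $[K,2K]$ are $O(\sqrt{m\Lambda}/K)=O(\sqrt\gamma\,p)$ in absolute value. For small $\gamma$, the slopes of $\tau$ on $[K,2K]$ therefore lie in $[p/2,2p]$.

Let $\sigma$ be the piecewise linear interpolation of $\tau$ on $\Lambda$ equal subintervals of $[K,2K]$. By convexity,
$$\sigma(k)=\max_{j\le\Lambda}\,(\alpha_j+\beta_jk)\quad\text{on }[K,2K],\qquad\text{with }\beta_j\in[p/2,2p].$$
The bound on the slopes of $g$ gives $|\sigma-\tau|\lesssim(K/\Lambda)\sqrt{m\Lambda}/K=\sqrt{m/\Lambda}$.

Now let $k\in[K,2K]$ and $t$ be integers with $|t-\sigma(k)|\le1$. Then $|t-\tau(k)|\lesssim\sqrt{m/\Lambda}$, and this is at most $g(k)/2$ because $\Lambda$ is large. Thus $t\ge kp/2$ and $kp-t\asymp\sqrt{m\Lambda}$, and (9) gives $I(k,t)=\Lambda+O(1)$. Moreover, $\mathbb P(N_k=i-1)/\mathbb P(N_k=i)\le t/(kp)$ for $1\le i\le t$. Summing a geometric series, we obtain
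$$\mathbb P(N_k=t)\asymp\frac{e^{-\Lambda}}{\sqrt m},\qquad\mathbb P(N_k\le t)\le\frac{kp}{kp-t}\,\mathbb P(N_k=t)\lesssim\frac{e^{-\Lambda}}{\sqrt\Lambda}.\tag{10}$$

**The ensemble.** Let $M=\lfloor\sqrt\Lambda\,e^\Lambda\rfloor$. Each model draws independent Bernoulli variables $Y^1,\dots,Y^M$ with parameter $p$, and $Z$ with parameter $1/K$. Its margins are
$$Z,\qquad\frac1K-Z,\qquad Y^i-\alpha_jZ-\beta_j\quad(i\le M,\ j\le\Lambda).$$
This uses $M\Lambda+3\le e^{3\Lambda}\le C$ classes.

For $K<k\le2K$, the first two margins have positive sums exactly when one, and only one, of the $k$ models has $Z=1$. In that case, the other sums are all positive exactly when each of the $M$ counts exceeds $\sigma(k)$. Consequently,
$$1-R_k=w_k(1-h_k)^M,\qquad w_k=\frac kK\Bigl(1-\frac1K\Bigr)^{k-1},\qquad h_k=\mathbb P\bigl(N_k\le\lfloor\sigma(k)\rfloor\bigr).$$
On this range, $w_k$ is nonincreasing and at least $1/16$. By (10), $Mh_k\lesssim1$ and $h_k\le1/2$, so $(1-h_k)^M\gtrsim1$.

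The slopes of $\sigma$ lie in $[p/2,1/2]$. Hence $\lfloor\sigma(k+1)\rfloor=\lfloor\sigma(k)\rfloor+1$ for at least $(K-1)p/2-1\gtrsim m$ integers $k\in(K,2K)$. At each of them, (8) and (10) give $h_{k+1}-h_k\gtrsim e^{-\Lambda}/\sqrt m$. Therefore
$$R_{k+1}-R_k\ge w_k\bigl[(1-h_k)^M-(1-h_{k+1})^M\bigr]\ge w_kM(h_{k+1}-h_k)(1-h_{k+1})^{M-1}\gtrsim\sqrt{\Lambda/m}.$$
Since $\Lambda\gtrsim\min(m,\log C)$, this completes the proof. ∎
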